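\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\!\left\{{#1}\right\}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Private Prediction Sets with Exact Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set calibrated on sensitive data should protect the people in that data and cover the response with the advertised probability. Angelopoulos, Bates, Zrnic and Jordan achieve both by aiming a private quantile above the nominal level. With $n$ calibration points and privacy level $\epsilon$, their sets overcover by order $\log(n\epsilon)/(n\epsilon)$. We show that none of this overcoverage is needed. We give an $\epsilon$-differentially private calibration algorithm, running in linear time, whose coverage is \emph{exactly} $1-\alpha$ for all exchangeable data once $n$ exceeds an explicit threshold. For scores with a bounded density, its coverage conditional on the released cutoff concentrates around $1-\alpha$ at the rate $\sqrt{\alpha/n}+\log(n\epsilon)/(n\epsilon)$. We prove that this rate is minimax optimal, even among private cutoffs with no coverage guarantee. When set size depends smoothly on coverage, the cost of privacy in expected size falls from $\log(n\epsilon)/(n\epsilon)$ to its square.
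\end{abstract}

\section{Introduction}

A hospital that deploys a diagnostic model needs to say how far each prediction can be trusted, and it learns this from patient records that it may not disclose. Split conformal prediction addresses the first need. From a fitted model and calibration data $\{(X_i,Y_i)\}_{i=1}^n$, it builds a set-valued function $\C(\cdot)$ such that a new pair $(X,Y)$ satisfies
\begin{equation}\label{eq:coverage}
\PP{Y\in\C(X)}\ge 1-\alpha .
\end{equation}
The function $\C$ is determined by one number, a cutoff for a conformity score. Ordinarily the cutoff is the score of one of the patients, so it must be randomized before release.

Angelopoulos, Bates, Zrnic and Jordan~\cite{abzj} showed how to do this under $\epsilon$-differential privacy while keeping~\eqref{eq:coverage}. They raise the target quantile until the privacy noise is unlikely to push the cutoff below its non-private value. For scores with a bounded density, their main theorem gives
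\begin{equation}\label{eq:abzj}
1-\alpha\le\PP{Y\in\C(X)}\le 1-\alpha+O\!\left(\frac{\log(n\epsilon/\alpha)}{n\epsilon}\right).
\end{equation}
Overcoverage makes the sets larger, and it is natural to read the gap in~\eqref{eq:abzj} as a price that privacy imposes. Later methods also inflate the quantile, or else weaken~\eqref{eq:coverage}.

We show that the gap can be made zero at no cost in the minimax rate of accuracy. The second half of this statement is essential. A procedure that ignores the data, returning all labels with probability $1-\alpha$ and no labels otherwise, is private and has exact coverage. The problem is to obtain privacy and exactness from a cutoff that stays close to the conformal quantile.

\subsection{Our contribution}

Our algorithm cancels the errors caused by privacy noise against each other. As in~\cite{abzj}, it groups the scores into $m$ bins and releases a single bin edge, which can then be used for any number of predictions. Algorithm~\ref{alg:informal} gives an outline.

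\begin{algorithm}[H]
\caption{Exact private prediction sets (informal)}\label{alg:informal}
\textbf{input:} score function $S$, calibration data, $m$ bins, privacy level $\epsilon$, miscoverage level $\alpha$
\begin{enumerate}\itemsep0pt
\item For each bin $j$, add one hypothetical score in bin $j$ to the calibration scores.
\item On each enlarged dataset, mix a private quantile that aims high with one that aims low, so that on average exactly a $1-\alpha$ fraction of the $n+1$ scores is covered. Let $G(j)$ be the probability that this mixture covers the hypothetical score.
\item Draw one cutoff $\hat s$ that covers each bin $j$ with probability $G(j)$.
\end{enumerate}
\textbf{output:} $\C(\cdot)=\{y:S(\cdot,y)\le\hat s\}$
\end{algorithm}

The numbers $G(1),\dots,G(m)$ come from $m$ different datasets. It is therefore not evident that they are the tail probabilities of any one distribution, or that such a distribution is private. Proving both facts is the main technical step.

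\begin{theorem}[Informal preview]\label{thm:informal}
Let $\epsilon\le1$, $\alpha\le1/2$ and $n\ge 8(\log m+5)/(\alpha\epsilon)$. Algorithm~\ref{alg:informal} is $\epsilon$-differentially private, and for all exchangeable data,
$$\PP{Y\in\C(X)}=1-\alpha .$$
For i.i.d.\ scores with a bounded density and $m\asymp n\epsilon$ equal bins, the coverage conditional on $\hat s$ differs from $1-\alpha$ by
$$O\!\left(\sqrt{\frac{\alpha}{n}}+\frac{\log(n\epsilon)}{n\epsilon}\right)$$
in root mean square. No private cutoff has a better worst-case rate.
\end{theorem}

The equality needs no density, allows ties, and has no discretization term. The sample size condition is of the same order as the one under which the inflated level of~\cite{abzj} is below one. We also show that a sharper analysis of the earlier algorithm could not give our result: it overcovers by $\Omega(\log(n\epsilon)/(n\epsilon))$ for every score distribution and every tuning. For fixed $\epsilon$ and a smooth, convex, increasing relation between coverage and size, its excess expected set size is thus $\Omega(\log(n)/n)$, while ours is $O(1/n)$.

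\subsection{Related work}

The closest work is~\cite{abzj}, whose setting we adopt. Romanus and Molinari~\cite{romanus} calibrate by noisy binary search under the weaker notion of concentrated differential privacy. They bound the coverage in a window around $1-\alpha$ whose width is the rank error divided by $n+1$, so their sets may undercover. Wu et al.~\cite{wu} reduce the inflation to $2/(n\epsilon)$, and prove~\eqref{eq:coverage} under two further assumptions on the mechanism and the score distribution. Cho and Awan~\cite{cho} use a binary search with a conservative target. The main concern of these last two papers is reusing the training data for calibration, which we do not address. Private conformal methods also exist for federated~\cite{humbert}, local~\cite{penso} and online~\cite{zhang} settings. We know of no earlier private cutoff that is accurate and has exact distribution-free coverage.

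Without privacy, exact coverage is obtained by random tie-breaking~\cite{vovkbook}. Adding a hypothetical test point to the data is the idea behind full conformal prediction~\cite{vovkbook}. Reading the result as a distribution function in the hypothetical value is the idea behind conformal predictive distributions~\cite{vovkcpd}, where monotonicity must likewise be checked. The principle that in-sample calibration on the enlarged data gives out-of-sample guarantees is developed by Allen et al.~\cite{allen}. Our coverage proof is an instance of this principle; what we add is a rule for which the resulting distribution exists and is private. Coverage conditional on the calibration data was studied by Vovk~\cite{vovkcond}.

Our building block is the exponential mechanism~\cite{mcsherry} applied to quantiles~\cite{smith,feldman}. Drechsler et al.~\cite{drechsler} aim two such mechanisms at opposite sides of the median to obtain a conservative confidence interval. Our lower bound uses the standard packing~\cite{hardt,beimel} and coupling~\cite{karwa} arguments. Finally, exact coverage is a form of unbiasedness, and Kamath et al.~\cite{kamath} show that unbiasedness, accuracy and privacy conflict in mean estimation. Our results show that they are compatible for quantiles, when bias and error are measured in coverage.

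\section{Preliminaries}

A model fitted on separate data determines a score function $S(x,y)\in[0,1]$, which we treat as fixed. The calibration scores are $s_i=S(X_i,Y_i)$ for $i\le n$, and the test score is $s_{n+1}=S(X,Y)$. A cutoff $\hat s$ defines the prediction set
\begin{equation}\label{eq:set}
\C(x)=\{y:S(x,y)\le\hat s\}.
\end{equation}
Throughout, $\alpha\in(0,1/2]$ and
$$q=1-\alpha,\qquad N=n+1,\qquad k_0=\lceil qN\rceil .$$
Non-private split conformal prediction~\cite{papadopoulos} uses the $k_0$-th smallest calibration score as its cutoff.

We call two datasets \emph{neighbors} if one arises from the other by adding, removing or replacing one record. Our privacy guarantee therefore holds under both of the usual conventions.

\begin{definition}[Differential privacy~\cite{dwork}]
An algorithm $\A$ is $(\epsilon,\delta)$-differentially private if $\PP{\A(\D)\in O}\le e^\epsilon\,\PP{\A(\D')\in O}+\delta$ for all neighbors $\D,\D'$ and all measurable $O$. When $\delta=0$ it is called $\epsilon$-differentially private.
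\end{definition}

We assume $0<\epsilon\le1$. For a larger budget, one can run the algorithm with $\epsilon=1$.

Fix public edges $-\infty=e_0<e_1<\dots<e_m=1$ and bins $I_j=(e_{j-1},e_j]$. The cutoff $e_0$ gives the empty set. Let $z_i\in\{1,\dots,m\}$ be the index of the bin containing $s_i$, and put
\begin{equation}\label{eq:params}
\eta=\frac{\epsilon}{8},\qquad \tau=\frac{\log m+5}{\eta},\qquad n_0=\left\lceil\frac{\tau}{\alpha}\right\rceil-1 .
\end{equation}
The \emph{profile} of a multiset $Z$ of bin indices is the vector $r(Z)$ with entries
$$r_j(Z)=\#\{z\in Z:z\le j\}-q|Z|,\qquad j=0,\dots,m .$$
Thus $r_j(Z)$ is the number of points that the cutoff $e_j$ covers in excess of the target. The profiles of neighbors differ by at most one in each entry. If $|Z|\ge n_0+1$, then $r(Z)$ lies in the convex set
$$\Rs=\{r\in\mathbb{R}^{m+1}: r_0\le r_1\le\dots\le r_m,\ r_0\le-\tau,\ r_m\ge\tau\}.$$

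Algorithm~\ref{alg:balanced} is our quantile subroutine. It forms two exponential mechanisms, aimed $\tau$ ranks above and below the target, and mixes them so that their mean errors cancel.

\begin{algorithm}[H]
\caption{Balanced quantile distribution}\label{alg:balanced}
\textbf{input:} a profile $r\in\Rs$
\begin{enumerate}\itemsep0pt
\item Set $w_0^+=w_m^-=0$ and
$$w_j^+=e^{-\eta\dist(\tau,\,[r_{j-1},r_j])}\quad(1\le j\le m),\qquad
w_j^-=e^{-\eta\dist(-\tau,\,[r_j,r_{j+1}])}\quad(0\le j\le m-1).$$
\item Set $\mu_j^\pm=w_j^\pm/\sum_i w_i^\pm$ and $a^\pm=\pm\sum_j\mu_j^\pm r_j$.
\end{enumerate}
\textbf{output:} $\displaystyle \nu(r)=\frac{a^-\mu^++a^+\mu^-}{a^++a^-}$ and its tail probabilities $T_j(r)=\sum_{i\ge j}\nu_i(r)$
\end{algorithm}

Lemma~\ref{lem:tails} shows that $a^\pm\ge4/\eta$. Hence $\nu(r)$ is a distribution on $\{0,\dots,m\}$ with positive entries, and by construction
\begin{equation}\label{eq:balance}
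\sum_{j=0}^m\nu_j(r)\,r_j=0 .
\end{equation}

\section{Main algorithm and guarantees}

Algorithm~\ref{alg:main} is the calibration procedure. We write $\D+j$ for the multiset $\D$ with one more copy of $j$. Given the bin indices, the procedure takes $O(n+m)$ arithmetic operations; see Appendix~\ref{app:implementation}.

\begin{algorithm}[H]
\caption{Exact private calibration}\label{alg:main}
\textbf{input:} bin indices $\D=\{z_1,\dots,z_n\}$, privacy level $\epsilon$, miscoverage level $\alpha$, edges $e_0,\dots,e_m$
\begin{enumerate}\itemsep0pt
\item If $n<n_0$, pad $\D$ with $n_0-n$ copies of $m$.
\item Set $G(0)=1$, and $G(j)=T_j\big(r(\D+j)\big)$ for $j=1,\dots,m$, using Algorithm~\ref{alg:balanced}.
\item Draw $\xi\sim\mathrm{Unif}(0,1)$ and set $J=\max\{j:G(j)\ge\xi\}$.
\end{enumerate}
\textbf{output:} the cutoff $\hat s=e_J$, for use in~\eqref{eq:set}
\end{algorithm}

\begin{proposition}[Privacy guarantee]\label{prop:privacy}
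For every input, $G$ is decreasing, so that $\PP{J\ge j\mid\D}=G(j)$. Algorithm~\ref{alg:main} is $\epsilon$-differentially private.
\end{proposition}

\begin{theorem}[Exact coverage]\label{thm:exact}
Let $s_1,\dots,s_{n+1}$ be exchangeable, and let $\hat s$ be the output of Algorithm~\ref{alg:main}. If $n\ge n_0$, then the sets in~\eqref{eq:set} satisfy
$$\PP{Y\in\C(X)}=1-\alpha .$$
If $n<n_0$, they still satisfy~\eqref{eq:coverage}.
\end{theorem}

\begin{remark}
The probability is over the data and the single draw $\xi$. No randomization is needed at test time.
\end{remark}

We outline the argument for these two results here. Complete proofs of all results are in the appendices.

\begin{proof}[Proof sketch]
A test score in bin $j$ is covered with probability $G(j)$. For that value of $j$, the enlarged dataset $\D+j$ consists of the $n+1$ actual scores. By exchangeability, the coverage is then the expected fraction of these scores covered by the balanced distribution, which is $1-\alpha$ by~\eqref{eq:balance}.

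For monotonicity and privacy, let $r=r(\D+j)$ and $r'=r(\D+(j+1))$. Then
$$G(j)-G(j+1)=\nu_j(r)+\big[T_{j+1}(r)-T_{j+1}(r')\big].$$
Privacy of $\nu$ only bounds the bracket by $O(\epsilon)$, which is useless when $\nu_j(r)$ is small. However, $r$ and $r'$ differ in one coordinate only. We use this to bound the bracket by $O(\epsilon)\,\nu_j(r)$ when $r_j'\ge-\tau$, and a mirror-image argument covers the other case. The probability of each output is therefore within a factor $1\pm O(\epsilon)$ of a quantity that is stable between neighbors.
\end{proof}

We turn to accuracy. Let $z_{(k)}$ be the $k$-th smallest of $z_1,\dots,z_n$, with $z_{(k)}=1$ for $k\le0$ and $z_{(k)}=m$ for $k>n$. On every dataset, and at all confidence levels at once, the cutoff obeys a rank bound of the same order as the usual one for the exponential mechanism.

\begin{theorem}[Rank accuracy]\label{thm:rank}
Fix any $n\ge n_0$ calibration scores and any $\beta\in(0,1)$. With probability at least $1-\beta$,
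$$z_{(k_0-d)}-1\le J\le z_{(k_0+d)},\qquad\text{where } d=\left\lceil\frac8\epsilon\left(\log\frac{2m^2}{\beta}+5\right)\right\rceil+1 .$$
\end{theorem}

Now let the data be i.i.d., and let $F$ be the distribution function of the scores. A user who deploys $\hat s$ obtains coverage $F(\hat s)$. We measure its deviation from the target by
$$\err(\hat s)=\Big(\E\big[(F(\hat s)-(1-\alpha))^2\big]\Big)^{1/2}.$$
Following~\cite{abzj}, let $p_{\max}^m=\max_j\PP{s_1\in I_j}$.

\begin{theorem}[Conditional coverage]\label{thm:rmse}
For $n\ge n_0$, the output of Algorithm~\ref{alg:main} satisfies $\E[F(\hat s)]=1-\alpha$ and
$$\err(\hat s)\le\sqrt{\frac{\alpha(1-\alpha)}{n+2}}+p_{\max}^m+\frac{32(\log m+5)}{(n+1)\epsilon}.$$
\end{theorem}

If the scores have a density bounded by $L$ and the bins are equal, then $p_{\max}^m\le L/m$. This gives the following.

\begin{corollary}[Conditional coverage, simplified form]\label{cor:density}
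Suppose the scores have a density bounded by $L$. Take $m=\lceil Ln\epsilon\rceil$ and $e_j=j/m$ for $j\ge1$. If $n\ge n_0$, then
$$\err(\hat s)\le\sqrt{\frac{\alpha(1-\alpha)}{n+2}}+\frac{32\log\lceil Ln\epsilon\rceil+161}{n\epsilon}.$$
\end{corollary}

This choice of $m$ treats $n$ as public, as does the choice in~\cite{abzj}; a public estimate within a constant factor gives the same rate. A wrong guess of $L$ affects neither privacy nor Theorem~\ref{thm:exact}. The first term is asymptotically the error of non-private split conformal prediction, including the constant. For fixed $\alpha$ and $L$, it dominates whenever $\epsilon\gg\log(n)/\sqrt n$.

Both terms are necessary, and so is the logarithm. This remains true if one drops the coverage requirement and allows approximate privacy.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L\ge2$, $Ln\epsilon\ge16$, $\alpha n\epsilon\ge\log(Ln\epsilon)$ and $0\le\delta\le1/(Ln)$. Let $\hat s$ be any cutoff computed from $n$ scores that is $(\epsilon,\delta)$-differentially private under replacement of a record. Then there is a score density on $[0,1]$, bounded by $L$, for which
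$$\err(\hat s)\ge\max\left\{\frac1{16}\sqrt{\frac\alpha n},\ \frac{\log(Ln\epsilon)}{32\,n\epsilon}\right\}.$$
\end{theorem}

\section{Comparison with quantile inflation}

The algorithm of~\cite{abzj} has a tuning parameter $\gamma\in(0,1)$ and runs an exponential mechanism at the level
\begin{equation}\label{eq:qtilde}
\tilde q=\frac{Nq}{n(1-\gamma\alpha)}+\frac{2}{\epsilon n}\log\frac{m}{\gamma\alpha}.
\end{equation}
Its overcoverage is present for every distribution.

\begin{proposition}[Inflation overcovers]\label{prop:inflation}
For any i.i.d.\ scores, any bins, and any $\gamma$ with $\tilde q<1$, the sets of~\cite{abzj} satisfy
$$\PP{Y\in\C(X)}\ge1-\alpha+\frac{2}{N\epsilon}\log\frac{(1-\alpha)N\epsilon}{2}.$$
\end{proposition}

To see what this means for set size, let $|\cdot|$ denote cardinality or volume. Suppose that $\E|\{y:S(X,y)\le t\}|=V(F(t))$ for every cutoff $t$, for some function $V$ on $[0,1]$. Then $V(q)$ is the expected size for an oracle that knows the population quantile, and a calibrated cutoff has $\E|\C(X)|=\E[V(F(\hat s))]$.

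\begin{corollary}[Expected size]\label{cor:size}
In the setting of Corollary~\ref{cor:density}, suppose that $V(u)\le V(q)+v(u-q)+H(u-q)^2$ on $[0,1]$ for some $v\in\mathbb R$ and $H\ge0$. Then Algorithm~\ref{alg:main} satisfies
$$\E|\C(X)|-V(q)\le H\err(\hat s)^2=H\cdot O\!\left(\frac\alpha n+\frac{\log^2(Ln\epsilon)}{(n\epsilon)^2}\right).$$
\end{corollary}

\begin{proof}
Put $u=F(\hat s)$ and take expectations. The linear term vanishes by Theorem~\ref{thm:exact}.
\end{proof}

The hypothesis holds whenever $V$ is bounded and twice differentiable at $q$. If $V$ is also convex with $V'(q)>0$, then Jensen's inequality and Proposition~\ref{prop:inflation} show that the excess size of the sets of~\cite{abzj} is $\Omega(\log(n\epsilon)/(n\epsilon))$. Under these conditions, with $\alpha$, $L$ and $V$ fixed, the two methods compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
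\begin{tabular}{lcc}
\hline
 & Quantile inflation~\cite{abzj} & Algorithm~\ref{alg:main}\\
\hline
Excess coverage & $\Theta(\log(n\epsilon)/(n\epsilon))$ & $0$\\
Excess size, $\epsilon$ fixed & $\Omega(\log(n)/n)$ & $O(1/n)$\\
Excess size, $\epsilon=n^{-1/2}$ & $\Omega(\log(n)/\sqrt n)$ & $O(\log^2(n)/n)$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

Privacy need not change the marginal coverage of split conformal prediction at all. Its unavoidable effect is on the spread of the realized coverage, which Corollary~\ref{cor:density} and Theorem~\ref{thm:lower} determine up to a universal constant for bounded densities. Because the spread can be centered exactly, it enters the expected set size only at second order.

Our results are theoretical, and we have not evaluated the method on data. The constants are not optimized. In particular, the cutoff is aimed $\tau$ ranks to either side of the target even for very regular scores, so at moderate sample sizes it can be more variable than the cutoff of~\cite{abzj}. Our accuracy bounds also do not improve as $\epsilon$ grows beyond one. It would be useful to have an exact method that adapts to regular scores and to large $\epsilon$, and to know whether one exists when training and calibration share their data.

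\appendix

\section{Auxiliary results}

We write $(x)_+=\max\{x,0\}$. Two observations about Algorithm~\ref{alg:balanced} will be used repeatedly. First, the reflection $\bar r_i=-r_{m-i}$ maps $\Rs$ to itself and exchanges the two mechanisms:
\begin{equation}\label{eq:reflect}
w_i^\pm(\bar r)=w_{m-i}^\mp(r),\qquad \nu_i(\bar r)=\nu_{m-i}(r),\qquad T_k(\bar r)=1-T_{m-k+1}(r).
\end{equation}
Second, $\nu$ is proportional to $\mu^+/a^++\mu^-/a^-$, so
\begin{equation}\label{eq:unnormalized}
\nu_i=\frac{u_i}{W},\qquad\text{where}\quad u_i=\frac{w_i^+}{A^+}+\frac{w_i^-}{A^-},\quad A^\pm=\pm\sum_kw_k^\pm r_k,\quad W=\sum_ku_k .
\end{equation}

The first lemma says that each mechanism rarely lands on the wrong side of the target, and that neither lands far from it.

\begin{lemma}\label{lem:tails}
Let $r\in\Rs$.
\begin{enumerate}
\item[(a)] For each choice of sign,
$$a^\pm\ge\frac4\eta,\qquad \mu^\pm\{i:\pm r_i\le0\}\le e^{-5},\qquad \sum_i\mu_i^\pm(\mp r_i)_+\le\frac{e^{-5}}{\eta}.$$
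\item[(b)] For $1\le j\le m$, we have $T_j(r)\le me^{-\eta(r_{j-1}-\tau)}$ and $1-T_j(r)\le me^{\eta(r_j+\tau)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The intervals $[r_{j-1},r_j]$ cover $[r_0,r_m]$, which contains $\pm\tau$. Hence some $w_i^+$ and some $w_i^-$ equal one, and $\mu_i^\pm\le w_i^\pm$ for all $i$.

(a) By reflection it suffices to treat $\mu^+$. We have $\mu_0^+=0$ and $\mu_i^+\le e^{-\eta(\tau-r_i)}=e^{\eta r_i-5}/m$ for $i\ge1$. Therefore
$$\mu^+\{i:\eta r_i\le5-t\}\le e^{-t}\qquad\text{for all }t\ge0 .$$
Integrating over $t\ge0$ gives $5-\eta a^+\le\sum_i\mu_i^+(5-\eta r_i)_+\le1$, which is the first claim. Taking $t=5$ gives the second, and integrating over $t\ge5$ gives the third.

(b) For $i\ge j$, both $w_i^+$ and $w_i^-$ are at most $e^{-\eta(r_{j-1}-\tau)}$. For $i\le j-1$, both are at most $e^{\eta(r_j+\tau)}$. Each range has at most $m$ indices, and $\nu_i\le\max\{w_i^+,w_i^-\}$.
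\end{proof}

The second lemma shows that the balanced distribution is stable, although its mixing weights depend on the data.

\begin{lemma}\label{lem:stable}
For $r,r'\in\Rs$ and $0\le j\le m$, we have $|\log\nu_j(r)-\log\nu_j(r')|\le4.51\,\eta\,\|r-r'\|_\infty$.
\end{lemma}

\begin{proof}
Move along the segment from $r$ to $r'$ at unit speed in $\|\cdot\|_\infty$, and denote derivatives by dots. All the quantities in~\eqref{eq:unnormalized} are continuous and piecewise smooth along the segment. Since $\dist(c,[x,y])=\max\{x-c,c-y,0\}$, we have $|\dot w_i^\pm|\le\eta w_i^\pm$. Lemma~\ref{lem:tails}(a) gives $\sum_i\mu_i^\pm|r_i|\le a^\pm+2e^{-5}/\eta$, and so
$$\frac{|\dot A^\pm|}{A^\pm}\le\frac{\sum_i\mu_i^\pm(\eta|r_i|+1)}{a^\pm}\le\eta+\frac{1+2e^{-5}}{4}\,\eta\le1.255\,\eta .$$
It follows that $|\dot u_i|\le2.255\,\eta u_i$ for every $i$, and hence $|\dot W|\le2.255\,\eta W$. The derivative of $\log\nu_j=\log u_j-\log W$ is thus at most $4.51\,\eta$ in absolute value.
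\end{proof}

The third lemma is the key estimate. It bounds the effect of moving one point across the edge $e_j$ by a small multiple of the probability of that edge, however small that probability is.

\begin{lemma}\label{lem:local}
Let $1\le j\le m-1$, and let $r,r'\in\Rs$ agree except that $r_j'=r_j-1$. Put $\pi=T_j(r)-T_{j+1}(r')$.
\begin{enumerate}
\item[(a)] If $r_j'\ge-\tau$, then $|\pi-\nu_j(r)|\le1.6\,\eta\,\nu_j(r)$.
\item[(b)] If $r_j\le\tau$, then $|\pi-\nu_j(r')|\le1.6\,\eta\,\nu_j(r')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:reflect}, part (b) is part (a) applied to the pair $(\overline{r'},\bar r)$ and the index $m-j$. We prove (a). Since $\pi-\nu_j(r)=T_{j+1}(r)-T_{j+1}(r')$, we need to bound the derivative of $T:=T_{j+1}$ in the $j$-th coordinate. In Steps 1--3, $r$ denotes a generic point of the segment with $r_j>-\tau$ and $r_j\ne\tau$, and a dot denotes $\partial/\partial r_j$.

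\emph{Step 1: derivatives of the weights.} Only $w_j^+$, $w_{j+1}^+$, $w_{j-1}^-$ and $w_j^-$ involve $r_j$. Since $r_j>-\tau$, we have $\dot w_{j-1}^-=0$ and $\dot w_j^-=-\eta w_j^-$. If $r_j<\tau$, then $\dot w_j^+=\eta w_j^+$ and $\dot w_{j+1}^+=0$. If $r_j>\tau$, then $\dot w_j^+=0$ and $\dot w_{j+1}^+=-\eta w_{j+1}^+$, and in this case
$$w_{j+1}^+=e^{-\eta(r_j-\tau)}\le e^{-\eta(r_{j-1}-\tau)_+}=w_j^+ .$$
In all cases,
\begin{equation}\label{eq:wdot}
\dot w_i^\pm=0\ \text{ for }i\notin\{j,j+1\},\qquad\text{and}\qquad\sum_i|\dot w_i^\pm|\le\eta\,w_j^\pm .
\end{equation}

\emph{Step 2: a formula for $\dot T$.} Let
$$\chi_i=\one\{i>j\},\qquad T^\pm=\sum_i\mu_i^\pm\chi_i,\qquad a=a^++a^-,\qquad h=\frac{T^+-T^-}{a}.$$
By Lemma~\ref{lem:tails}(a), $a\ge8/\eta$ and so $|h|\le\eta/8$. From $T=(a^-T^++a^+T^-)/a$ we obtain
$$\sum_i\frac{w_i^\pm}{A^\pm}(\chi_i-T)=\frac{T^\pm-T}{a^\pm}=\pm h .$$
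Also $\dot A^\pm=\pm\big(w_j^\pm+\sum_i\dot w_i^\pm r_i\big)$. Differentiating $T=\sum_iu_i\chi_i/W$ and substituting these two identities gives
\begin{equation}\label{eq:Tdot}
W\dot T=\sum_i\dot u_i(\chi_i-T)=\sum_{\pm}\frac1{A^\pm}\Big[\sum_i\dot w_i^\pm\,(\chi_i-T-hr_i)-h\,w_j^\pm\Big].
\end{equation}

\emph{Step 3: the factors $\chi_i-T-hr_i$ are bounded.} The entry $r_i$ can be very large, but then $h$ is small, by Markov's inequality. Precisely, we claim that
\begin{equation}\label{eq:claim}
-0.01\le T+hr_i\le1.01\qquad\text{for }i\in\{j,j+1\}.
\end{equation}
Put $\sigma=e^{-5}/\eta$, so that $\sigma/a\le e^{-5}/8$. Suppose first that $r_i\ge0$. Every $k>j$ has $r_k\ge r_i\ge0$, so Lemma~\ref{lem:tails}(a) gives
$$r_iT^+\le\sum_k\mu_k^+(r_k)_+\le a^++\sigma,\qquad r_iT^-\le\sum_k\mu_k^-(r_k)_+\le\sigma,\qquad T^-\le e^{-5}.$$
Consequently
$$-\frac\sigma a\le T+hr_i=\frac{a^-T^++a^+T^-+r_iT^+-r_iT^-}{a}\le1+e^{-5}+\frac\sigma a ,$$
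and~\eqref{eq:claim} follows because $9e^{-5}/8<0.01$. Suppose next that $r_i<0$. Every $k\le j$ has $r_k\le r_i<0$, so in the same way
$$|r_i|(1-T^-)\le a^-+\sigma,\qquad|r_i|(1-T^+)\le\sigma,\qquad1-T^+\le e^{-5}.$$
Hence
$$1-T-hr_i=\frac{a^+(1-T^-)+a^-(1-T^+)+|r_i|(1-T^-)-|r_i|(1-T^+)}{a}$$
lies between $-\sigma/a$ and $1+e^{-5}+\sigma/a$, and~\eqref{eq:claim} follows again.

By~\eqref{eq:claim}, $|\chi_i-T-hr_i|\le1.01$ for $i\in\{j,j+1\}$. Combining this with~\eqref{eq:wdot} and~\eqref{eq:Tdot},
$$|\dot T|\le\Big(1.01\,\eta+\frac\eta8\Big)\frac1W\Big(\frac{w_j^+}{A^+}+\frac{w_j^-}{A^-}\Big)=1.135\,\eta\,\nu_j .$$

\emph{Step 4: integration.} Let $r$ again denote the endpoint in the statement. By Lemma~\ref{lem:stable}, convexity of the exponential, and $\eta\le1/8$,
$$|T_{j+1}(r)-T_{j+1}(r')|\le1.135\,\eta\,\nu_j(r)\int_0^1e^{4.51\eta t}\,dt\le1.135\cdot\frac{1+e^{4.51/8}}2\,\eta\,\nu_j(r).$$
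Since $e^{4.51/8}<1.76$, the right side is at most $1.6\,\eta\,\nu_j(r)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}

Padding maps neighbors to datasets that are neighbors or equal. We may therefore assume that all datasets have at least $n_0$ points, so that all profiles below lie in $\Rs$. Put $G(m+1)=0$ and $\pi_\D(j)=G(j)-G(j+1)$ for $0\le j\le m$.

At the two ends,
\begin{equation}\label{eq:ends}
\pi_\D(0)=\nu_0\big(r(\D+1)\big)>0,\qquad\pi_\D(m)=\nu_m\big(r(\D+m)\big)>0 .
\end{equation}
For $1\le j\le m-1$, the profiles $r=r(\D+j)$ and $r'=r(\D+(j+1))$ agree except that $r_j'=r_j-1$, and $\pi_\D(j)$ is the quantity $\pi$ of Lemma~\ref{lem:local}. At least one part of that lemma applies, and $1.6\eta\le0.2$, so $\pi_\D(j)>0$. Thus $G$ is decreasing, and $J$ has probability mass function $\pi_\D$.

Let $\widetilde\D$ be a neighbor of $\D$. For each $k$, the profiles of $\D+k$ and $\widetilde\D+k$ are at distance at most one in $\|\cdot\|_\infty$. For $j\in\{0,m\}$, Lemma~\ref{lem:stable} and~\eqref{eq:ends} give $\pi_\D(j)\le e^{4.51\eta}\pi_{\widetilde\D}(j)$.

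For $1\le j\le m-1$, consider the $j$-th entries of the profiles of $\D+j$, $\D+(j+1)$, $\widetilde\D+j$ and $\widetilde\D+(j+1)$. They lie in an interval of length two. As $\tau\ge1$, they are all at least $-\tau$ or all at most $\tau$. So the same part of Lemma~\ref{lem:local} applies to both datasets, and its two reference profiles are at distance at most one. With Lemma~\ref{lem:stable}, this gives
$$\log\frac{\pi_\D(j)}{\pi_{\widetilde\D}(j)}\le4.51\,\eta+\log\frac{1+1.6\eta}{1-1.6\eta}\le4.51\,\eta+8\eta\log\frac32<8\eta=\epsilon .$$
The second inequality holds because $\log\frac{1+1.6\eta}{1-1.6\eta}$ is convex on $[0,1/8]$, with values $0$ and $\log(3/2)$ at the endpoints. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $Z$ be the multiset consisting of $z_1,\dots,z_{n+1}$ and any padding, and let $r=r(Z)$. The test point is covered exactly when $J\ge z_{n+1}$. Since $\D+z_{n+1}=Z$, Proposition~\ref{prop:privacy} gives
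$$\PP{Y\in\C(X)\mid z_1,\dots,z_{n+1}}=G(z_{n+1})=T_{z_{n+1}}(r).$$
The profile $r$ is a symmetric function of $z_1,\dots,z_{n+1}$. By exchangeability,
\begin{equation}\label{eq:average}
\PP{Y\in\C(X)}=\E\left[\frac1{n+1}\sum_{i=1}^{n+1}T_{z_i}(r)\right].
\end{equation}
For every realization of the data,~\eqref{eq:balance} yields
$$\sum_{z\in Z}T_z(r)=\sum_{j=0}^m\nu_j(r)\,\#\{z\in Z:z\le j\}=\sum_{j=0}^m\nu_j(r)\,(r_j+q|Z|)=q|Z| .$$
If $n\ge n_0$, there is no padding, so the average in~\eqref{eq:average} equals $q$. If $n<n_0$, each padding point contributes $T_m(r)$, which is the smallest of the values $T_z(r)$. Removing these points cannot lower the average, so it is at least $q$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Let $R_j=\#\{i\le n:z_i\le j\}$ and $\Delta(t)=\tau+\eta^{-1}\log(m/t)$. Define
$$K^+=\min\big\{N,\ \lfloor qN+\Delta(\xi)\rfloor+1\big\},\qquad K^-=\max\big\{0,\ \lfloor qN-\Delta(1-\xi)\rfloor\big\}.$$
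These indices depend on $\xi$ but not on the scores, and $K^-\le k_0\le K^+$. We claim that always
\begin{equation}\label{eq:sandwich}
z_{(K^-)}-1\le J\le z_{(K^+)} .
\end{equation}

The upper bound is trivial if $J=0$ or $K^+=N$. Otherwise, Lemma~\ref{lem:tails}(b) applied to $r(\D+J)$ gives
$$\xi\le G(J)\le me^{-\eta(R_{J-1}-qN-\tau)}.$$
Hence $R_{J-1}\le qN+\Delta(\xi)<K^+$, which means that $z_{(K^+)}\ge J$.

The lower bound is trivial if $J=m$ or $K^-=0$. Otherwise, Lemma~\ref{lem:tails}(b) applied to $r(\D+(J+1))$ gives
$$1-\xi<1-G(J+1)\le me^{\eta(R_{J+1}+1-qN+\tau)}.$$
Hence $R_{J+1}+1>qN-\Delta(1-\xi)\ge K^-$. So $R_{J+1}\ge K^-$, which means that $z_{(K^-)}\le J+1$.

With probability $1-\beta$, both $\xi$ and $1-\xi$ are at least $\beta/2$. Since $d=\lceil\Delta(\beta/2)\rceil+1$, we then have $k_0-d\le K^-$ and $K^+\le k_0+d$. \qed

\subsection{Proof of Theorem~\ref{thm:rmse}}

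The identity $\E[F(\hat s)]=q$ is Theorem~\ref{thm:exact}. For the bound, generate the bin indices as $z_i=\min\{j:F(e_j)\ge U_i\}$, where $U_1,\dots,U_n$ are i.i.d.\ uniform on $(0,1)$ and independent of $\xi$. Let $U_{(k)}$ be their order statistics, with $U_{(0)}=0$ and $U_{(N)}=1$. For $0\le k\le N$,
$$F(e_{z_{(k)}-1})\le U_{(k)}\le F(e_{z_{(k)}}),$$
and the two outer terms differ by at most $p_{\max}^m$. By~\eqref{eq:sandwich},
$$U_{(K^-)}-p_{\max}^m\le F(\hat s)\le U_{(K^+)}+p_{\max}^m .$$
Since $K^-\le k_0\le K^+$, it follows that
\begin{equation}\label{eq:three}
|F(\hat s)-q|\le|U_{(k_0)}-q|+p_{\max}^m+\big(U_{(K^+)}-U_{(K^-)}\big).
\end{equation}

Write $\|\cdot\|_2$ for the root mean square. We have $1\le k_0\le n$ because $\alpha N\ge\tau\ge1$. The variable $U_{(k_0)}$ has a beta distribution with mean $\rho=k_0/N\in[q,q+1/N]$ and variance $\rho(1-\rho)/(n+2)$. As $\rho\ge q\ge1/2$,
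$$\|U_{(k_0)}-q\|_2\le\sqrt{\frac{\alpha(1-\alpha)}{n+2}}+\frac1N .$$

A sum of $k$ uniform spacings has second moment $k(k+1)/(N(N+1))\le(k+1)^2/N^2$. We apply this conditionally on $\xi$, with $k=K^+-K^-\le\Delta(\xi)+\Delta(1-\xi)+2$. Since $\|\log(1/\xi)\|_2=\sqrt2$,
$$\|U_{(K^+)}-U_{(K^-)}\|_2\le\frac{2\|\Delta(\xi)\|_2+3}{N}\le\frac{4\log m+10+2\sqrt2+3\eta}{\eta N}.$$
The theorem follows from~\eqref{eq:three} and Minkowski's inequality, because $10+2\sqrt2+4\eta\le20$ and $\eta=\epsilon/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For each of the two terms, we find a distribution under which $|F(\hat s)-q|\ge\theta$ with probability at least $1/4$. This implies $\err(\hat s)\ge\theta/2$.

\paragraph{The sampling term.} Let $\theta=\frac18\sqrt{\alpha/n}$. The hypotheses give $\alpha n\ge1$, so $\theta\le\alpha/8$. Let $P_\pm$ spread mass $q\pm\theta$ uniformly on $[0,q]$ and the remaining mass uniformly on $(q,1]$. Both densities are at most $2$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence,
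$$\mathrm{KL}(P_+^n\,\|\,P_-^n)\le\frac{4n\theta^2}{(q-\theta)(\alpha+\theta)}\le\frac{16n\theta^2}{\alpha}=\frac14 .$$
By Pinsker's inequality the total variation distance is below $1/2$. So either $\hat s\ge q$ has probability at least $1/4$ under $P_+$, or $\hat s<q$ has probability at least $1/4$ under $P_-$. On the first event $F(\hat s)\ge q+\theta$, and on the second $F(\hat s)\le q-\theta$.

\paragraph{The privacy term.} Let $\Lambda=Ln\epsilon$, $\ell=\log\Lambda$ and $\theta=\ell/(16n\epsilon)\le\alpha/16$. The intervals $[0,(q-\theta)/2]$ and $[1-(\alpha-\theta)/2,1]$ are separated by a gap of length at least $1/2$. In this gap, place disjoint open intervals $O_1,\dots,O_M$ of length $2\theta/L$, where
$$M=\left\lfloor\frac{L}{4\theta}\right\rfloor=\left\lfloor\frac{4\Lambda}\ell\right\rfloor\ge\frac{3\Lambda}\ell .$$
Let $P_v$ have density $2$ on the two outer intervals, density $L$ on $O_v$, and density zero elsewhere. Under $P_v$, every cutoff $t\notin O_v$ has $|F(t)-q|\ge\theta$.

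Couple samples from $P_v$ and $P_1$ so that they differ only at the points that fall in the gap. The number of such points has mean $2\theta n=\ell/(8\epsilon)$. By Markov's inequality, it exceeds $\ell/(2\epsilon)$ with probability at most $1/4$. For fixed datasets $\D,\D'$ that differ in $k\le\ell/(2\epsilon)$ records, iterating the definition of privacy gives
$$\PP{\hat s(\D)\in O_v}\le e^{k\epsilon}\Big(\PP{\hat s(\D')\in O_v}+\frac\delta\epsilon\Big)\le\sqrt\Lambda\;\PP{\hat s(\D')\in O_v}+\frac1{\sqrt\Lambda},$$
where we used $\delta/\epsilon\le1/\Lambda$. Write $\mathbb P_v$ for probabilities when the sample comes from $P_v$. Averaging over the coupling and over $v$, and using that the $O_v$ are disjoint,
$$\frac1M\sum_{v=1}^M\mathbb P_v\{\hat s\in O_v\}\le\frac14+\frac{\sqrt\Lambda}M+\frac1{\sqrt\Lambda}\le\frac14+\frac{\ell}{3\sqrt\Lambda}+\frac14\le\frac34 .$$
Here we used $\Lambda\ge16$ and $\ell/\sqrt\Lambda\le2/e$. Hence $\mathbb P_v\{\hat s\notin O_v\}\ge1/4$ for some $v$. \qed

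\subsection{Proof of Proposition~\ref{prop:inflation}}

Let $\hat s$ be the cutoff of~\cite{abzj}, and let $R=\#\{i\le n:s_i\le\hat s\}$. For $1/2\le\tilde q<1$, Lemma~1 of~\cite{abzj} states that on every dataset and for every $\beta\in(0,1)$,
$$\PP{R\ge n\tilde q-\frac2\epsilon\log\frac m\beta}\ge1-\beta .$$
Let $E$ be a standard exponential variable independent of the data, and put $B=n\tilde q-\frac2\epsilon(\log m+E)$. Conditionally on the data, $R$ stochastically dominates $B$. Being a nonnegative integer, it also dominates $K=\max\{0,\lceil B\rceil\}\le n$.

Let $s_{(k)}$ be the ordered calibration scores, with $s_{(0)}=-\infty$. We have $\hat s\ge s_{(R)}$, and $\E[F(s_{(k)})]\ge k/N$ for each fixed $k$ by exchangeability. Since $K$ is independent of the data,
$$\PP{Y\in\C(X)}\ge\E[F(s_{(K)})]\ge\frac{\E[B]}N .$$
Put $x=\gamma\alpha$ and $c=2/(N\epsilon)$. By~\eqref{eq:qtilde},
$$\frac{\E[B]}N=\frac q{1-x}+c\Big(\log\frac1x-1\Big)\ge q+qx+c\Big(\log\frac1x-1\Big).$$
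The right side is minimized over $x>0$ at $x=c/q$, where it equals $q+c\log(q/c)$. \qed

\section{Implementation details}\label{app:implementation}

Algorithm~\ref{alg:main} does not require $m$ separate runs of Algorithm~\ref{alg:balanced}. After padding, let $b_i=\#\{z\in\D:z\le i\}-q(|\D|+1)$, so that $r_i(\D+j)=b_i+\one\{i\ge j\}$. Each weight $w_i^\pm$ depends on two consecutive entries of the profile. For $i\le j-2$ it therefore equals the weight computed from $b$, and for $i\ge j+1$ it equals the weight computed from $b+1$. Store the prefix sums of $w_i^\pm$ and $w_i^\pm r_i$ for $r=b$, and their suffix sums for $r=b+1$. Each $G(j)$ is then obtained from these sums and the two remaining indices in constant time, for a total of $O(n+m)$ operations. The guarantees above assume exact real arithmetic.

\end{document}
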